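# Exact Identification of Busy Periods at Optimal Cost for a Class of Hybrid Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the optimal control of a single-stage hybrid system that serves $N$ jobs with known arrival times and smooth, strictly convex costs. Cho, Cassandras and Pepyne characterized the busy periods of the optimal sample path through the solutions of $N$ convex programs. We give necessary and sufficient conditions that involve no optimization. They use an explicit scalar recursion, each step of which evaluates one marginal departure cost and the inverse of one marginal service cost. Given exact evaluations, the resulting deterministic algorithm finds all busy periods with $O(N\log 2B+NB/(L+1))$ evaluations, where $B$ is the number of jobs in the longest busy period and $L$ is the number of jobs by which the algorithm may look ahead. For $6\le B\le N$ and every $L$, we prove a matching worst-case lower bound, valid also for randomized algorithms, when the costs are accessed through evaluations. In particular, the complexity of the problem is $\Theta(N\log N)$ with unrestricted look-ahead and $\Theta(N^2)$ with none.

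**Key words** : Hybrid system, optimal control, busy period, oracle complexity

## 1 Introduction

In many manufacturing processes, the physical state of a job follows *time-driven* dynamics while its start and completion times follow *event-driven* dynamics. Longer processing improves the quality of a job but delays the jobs behind it. The hybrid framework of [1, 2] models this tradeoff as an optimal control problem over the service times. The optimal sample path splits into *busy periods*, which can be optimized independently. The combinatorial part of the problem is to find them.

The backward algorithm of [3] solves at most $2N-1$ constrained convex programs, where $N$ is the number of jobs. The main theorem of Cho, Cassandras and Pepyne [1] gives a necessary and sufficient condition for a set of jobs to form a busy period, and yields a forward algorithm with $N$ programs. A busy period of $b$ jobs requires programs of dimensions $1,2,\dots,b$. Zhang and Cassandras [4] reduced the effort of the forward algorithm further. Gokbayrak and Selvi [5] gave an equivalent convex formulation, with decomposition algorithms, for flow shops. All these methods call a convex programming solver. Solver-free methods are known for a different model, in which hard deadlines replace the departure costs [6].

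One may also apply general algorithms for convex problems on a chain, such as that of Lu and Hochbaum [7], which return the solution to a prescribed accuracy. However, no fixed accuracy determines the busy periods. An optimal departure may coincide with the next arrival, and an approximate solution cannot distinguish this from a very short idle period.

In this paper, we identify the busy periods exactly and determine the cost of doing so. We work under the assumptions of [1] and count exact evaluations of the individual cost functions, their derivatives, and the inverse marginal service costs. There are three results.

(i) One backward pass over a set of jobs that begins a busy period finds the last job in the set that ends a busy period (Theorem 1). The $b$ convex programs in the condition of [1] are thereby replaced by two passes of at most $b$ scalar steps each.

(ii) A forward algorithm with a look-ahead of $L$ jobs finds all busy periods in at most $N(\log_2B+6+2B/(L+1))$ steps, where $B$ is the size of the longest one (Theorem 2). The bound does not depend on any accuracy or conditioning parameter.

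(iii) For $6\le B\le N$ and every $L$, this bound is optimal up to a constant factor, even among randomized algorithms (Theorem 3). Thus quadratic growth is unavoidable for algorithms that, like the one in [1], do not look ahead.

Some ingredients are known. The convexity of the problem and its optimality conditions go back to [2, 5]. Propagating optimality conditions from a trial value is the classical shooting method, used for chain problems in [7]. Doubling search is from [8]. Placing the decisive information in an unknown summand is familiar from lower bounds for finite sums in high dimension [9, 10]. To our knowledge, the recursion with resets and the two complexity bounds are new.

Section 2 describes the model. Section 3 derives the characterization of busy periods, and Section 4 presents the algorithm. Section 5 proves the lower bound. Section 6 concludes the paper.

## 2 The Single-Stage Hybrid System Model

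Jobs $C_1,\dots,C_N$ arrive at times $0\le a_1\le\dots\le a_N$ and are served in this order, without preemption. As in [1], the control of $C_i$ is its service time $u_i$, which determines its final physical state. Its start time $s_i$ and departure time $x_i$ are

$$s_i=\max(x_{i-1},a_i),\qquad x_i=s_i+u_i, \tag{1}$$

with $x_0=-\infty$. We set $a_{N+1}=\infty$. The optimal control problem is

$$\mathbf P:\quad \min_{u_1,\dots,u_N>0}\ J=\sum_{i=1}^N\{\theta_i(u_i)+\phi_i(x_i)\}\quad\text{subject to (1)}. \tag{2}$$

**Assumption 1** Each $\theta_i$ is strictly convex, decreasing and continuously differentiable on $(0,\infty)$, and $\theta_i(u)\to\infty$ as $u\to0^+$.

**Assumption 2** Each $\phi_i$ is strictly convex and continuously differentiable on $\mathbb R$, and attains its minimum.

These assumptions hold throughout. Like [1], we also suppose that $\mathbf P$ has an optimal solution, whose quantities we mark by a star. Existence is automatic if every $\theta_i'(u)\to0$ as $u\to\infty$, since $\theta_i$ then decreases sublinearly while $\phi_i$ grows at least linearly.

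**Definition 1** Job $C_n$ *ends a busy period* if $x_n^*<a_{n+1}$. Cutting the job sequence after each such job gives the *busy periods*. This partition is the *busy-period structure*.

Let $Q(k,n)$ be the problem of minimizing the cost of $C_k,\dots,C_n$ when $C_k$ starts at $a_k$ and no idling is allowed between these jobs. Let $x_n^*(k,n)$ be the last departure time in its solution. Theorem 1 of [1] states that $C_k,\dots,C_n$ form a busy period if and only if

$$x_{k-1}^*<a_k,\qquad x_i^*(k,i)\ge a_{i+1}\ \ (k\le i<n),\qquad x_n^*(k,n)<a_{n+1}. \tag{3}$$

The marginal service cost $-\theta_i'$ is positive, continuous and strictly decreasing, and it tends to $\infty$ at $0$. Let $\psi_i(p)$ be the solution $u$ of $-\theta_i'(u)=p$, with $\psi_i(p)=\infty$ if there is none. Then $\psi_i$ is nonincreasing on $\mathbb R$. For example, $\theta_i(u)=\beta/u$ gives $\psi_i(p)=\sqrt{\beta/p}$ for $p>0$.

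**Definition 2** An *evaluation* returns the exact value of one of $\theta_i,\theta_i',\psi_i,\phi_i,\phi_i'$, for one job, at one point.

**Definition 3** An algorithm has *look-ahead* $L\in\{0,1,\dots,\infty\}$ if

1) it announces, for $n=1,\dots,N$ in order, whether $C_n$ ends a busy period, and

2) before the announcement for $C_n$, it uses no arrival time beyond $a_{n+L+1}$ and no cost function of a job beyond $C_{n+L}$.

Forward Algorithm I of [1] has look-ahead $0$. For $L=\infty$ we read $1/(L+1)$ as $0$.

## 3 Characterization of Busy Periods

We first record the optimality conditions in the form that we need.

**Lemma 1** The optimal solution is unique. A feasible solution, with $\lambda_i=-\theta_i'(u_i)$, is optimal if and only if there are $\mu_1,\dots,\mu_N$ such that

$$\lambda_i=\phi_i'(x_i)+\mu_i\quad(1\le i\le N),\qquad \mu_N=0, \tag{4}$$

and, for $i<N$,

$$0\le\mu_i\le\lambda_{i+1},\qquad \mu_i=0\ \text{ if }x_i<a_{i+1},\qquad \mu_i=\lambda_{i+1}\ \text{ if }x_i>a_{i+1}. \tag{5}$$

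Proof : Take $x_1,\dots,x_N$ as the variables. They range over the open convex set given by $x_i>x_{i-1}$ and $x_i>a_i$. Since $\theta_{i+1}$ is decreasing,

$$\theta_{i+1}(u_{i+1})=\max\{\theta_{i+1}(x_{i+1}-x_i),\ \theta_{i+1}(x_{i+1}-a_{i+1})\}.$$

This is a maximum of two smooth convex functions of $(x_i,x_{i+1})$. Its subgradients are the pairs $(\mu_i,-\lambda_{i+1})$ with $\mu_i$ as in (5). Hence $J$ is convex, strictly so by Assumption 2, and (4)–(5) say that $0$ is a subgradient of $J$. ■

**Definition 4** For $k\le m<N$, the *sweep* from $m$ to $k$ is the following recursion. Start with $e=m$ and $(y,p)=(a_{m+1},0)$. For $i=m,m-1,\dots,k$, perform *step $i$*:

1) Replace $(y,p)$ by $(y',p')$, where
$$p'=p+\phi_i'(y),\qquad y'=y-\psi_i(p'). \tag{6}$$

2) If $y'\le a_i$, *reset*: put $e=i-1$ and $(y,p)=(a_i,0)$.

The final value of $e$ is denoted by $E(k,m)$. We also define $E(k,k-1)=k-1$ and $E(k,N)=N$.

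Here $y$ is a trial departure time and $p$ a trial marginal cost of delay. Each step uses two evaluations. After a reset at step $i$, the state is the initial state of a sweep from $i-1$. The next lemma compares the trial values with the optimal ones.

**Lemma 2** Suppose that $x_{k-1}^*<a_k$ and $k\le n<N$, and consider the sweep from $n$ to $k$.

(a) If $C_n$ ends a busy period, there is no reset.

(b) Otherwise there is a reset. If the first one occurs at step $i$, then none of $C_i,\dots,C_n$ ends a busy period.

Proof : (a) We show that, on entering step $i$,

$$y>x_i^*,\qquad p\ge\mu_i^*. \tag{7}$$

This holds for $i=n$, since $x_n^*<a_{n+1}$ and therefore $\mu_n^*=0$. Given (7), equations (4) and (6) yield $p'\ge\lambda_i^*$. Hence $\psi_i(p')\le u_i^*$, and

$$y'>x_i^*-u_i^*=s_i^*\ge a_i .$$

So step $i$ does not reset. If $i>k$, then also $y'>s_i^*\ge x_{i-1}^*$ and $p'\ge\lambda_i^*\ge\mu_{i-1}^*$. This is (7) for $i-1$.

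(b) We show that, on entering step $i$ with no earlier reset,

$$y\le x_i^*,\qquad p\le\mu_i^*,\qquad x_j^*\ge a_{j+1}\ \ (i\le j\le n). \tag{8}$$

This holds for $i=n$. Given (8), we obtain $p'\le\lambda_i^*$, and hence $y'\le s_i^*$. Suppose that step $i$ does not reset. Then $s_i^*\ge y'>a_i$, so $x_{i-1}^*=s_i^*>a_i$. This forces $i>k$, and (5) gives $\mu_{i-1}^*=\lambda_i^*$. Thus (8) holds for $i-1$. A reset therefore occurs at step $k$ at the latest, and the last part of (8) proves the claim. ■

Part (b) shows that an unsuccessful trial rules out every job it has visited. The recursion can thus continue from the point of failure without losing information.

**Theorem 1** If $x_{k-1}^*<a_k$ and $k-1\le m\le N$, then

$$E(k,m)=\max\{n:\ k-1\le n\le m,\ x_n^*<a_{n+1}\}. \tag{9}$$

Consequently, jobs $C_k,\dots,C_n$ form a busy period of the optimal sample path if and only if

1) $x_{k-1}^*<a_k$,

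2) $E(k,n-1)=k-1$,

3) $E(k,n)=n$.

Proof : The cases $m=k-1$ and $m=N$ hold by definition. Otherwise, let $\bar n$ be the right-hand side of (9). Initially $e=m\ge\bar n$. Suppose that, at the start or just after a reset, $\bar n<e\le m$. Then $C_e$ does not end a busy period. By Lemma 2(b), the next reset occurs at a step $i\ge k$ such that none of $C_i,\dots,C_e$ ends a busy period. The new value $i-1$ of $e$ is therefore smaller than the old one, and still at least $\bar n$.

Hence $e$ reaches $\bar n$. If $\bar n=k-1$, the sweep is then over. If $\bar n\ge k$, there is no further reset by Lemma 2(a). This proves (9).

Given 1), formula (9) shows that 2) holds exactly when none of $C_k,\dots,C_{n-1}$ ends a busy period, and that 3) holds exactly when $C_n$ does. ■

Theorem 1 replaces the $n-k+1$ convex programs in (3) by two sweeps. Applying it from left to right, one can verify a proposed busy-period structure in fewer than $2N$ steps.

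## 4 A Forward Algorithm with Look-Ahead

Suppose that $C_k$ begins a busy period, and let $C_n$ be its unknown last job. By Theorem 1,

$$E(k,m)\ge k\iff n\le m. \tag{10}$$

A single sweep thus compares $n$ with any chosen index $m$. The algorithm in Table 1 first brackets $n$, doubling its advance as far as the look-ahead permits, and then bisects.

Table 1: Forward Sweep Algorithm

```
Step 1 : (initialization) k ← 1;
while k ≤ N do
    Step 2 : (bracket the end of the busy period)
        l ← k − 1;  m ← k;
        while E(k, m) < k do
            announce that C_{l+1}, ..., C_m do not end a busy period;
            l ← m;  m ← min{ N, l + min(l − k + 2, L + 1) };
        end while
    Step 3 : (bisect)
        while m − l > 1 do
            j ← floor((l + m)/2);
            if E(k, j) ≥ k then m ← j;
            else announce that C_{l+1}, ..., C_j do not end a busy period;
                 l ← j;
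        end while
    Step 4 : announce that C_m ends a busy period;  k ← m + 1;
end while
```

**Theorem 2** The Forward Sweep Algorithm has look-ahead $L$ and finds the busy-period structure exactly. If the busy periods contain $b_1,b_2,\dots$ jobs and $B=\max_jb_j$, the total number of sweep steps is at most

$$\sum_j\Big(b_j\log_2b_j+6b_j+\frac{2b_j^2}{L+1}\Big)\ \le\ N\Big(\log_2B+6+\frac{2B}{L+1}\Big). \tag{11}$$

Proof : By (10), Step 2 ends with $l<n\le m$, and Step 3 preserves these inequalities. So $m=n$ in Step 4, and correctness follows by induction over the busy periods. The first job without an announcement is always $C_{l+1}$, and every sweep starts at an index at most $l+L+1$. This is what Definition 3 allows.

Consider a busy period with $b=n-k+1$ jobs. In Step 2, put $d=l-k+1\le b-1$. The next sweep has at most $d+\min(d+1,L+1)\le 2b-1$ steps. While $d\le L$, the values of $d$ are $0,1,3,7,\dots$, so these sweeps use fewer than $4b$ steps in total. The remaining values of $d$ lie in $[L+1,b-1]$ and are $L+1$ apart. There are at most $b/(L+1)$ of them, and their sweeps use at most $2b^2/(L+1)$ steps.

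In Step 3, the width $W=m-l$ is initially at most $b$, and each iteration at least halves $W-1$. There are at most $\lceil\log_2b\rceil$ iterations. Since $n>l$, the sweep from $j$ has $b+(j-n)\le b+(W-1)/2$ steps. Step 3 therefore uses at most $b\lceil\log_2b\rceil+b\le b\log_2b+2b$ steps. Adding these bounds gives (11). ■

**Remark 1** The algorithm does not need to know $B$. Besides the evaluations, it uses a constant number of arithmetic operations per step and a constant number of working variables.

**Remark 2** Once the structure is known, the optimal controls are the solutions of one program $Q(k,n)$ per busy period [1, Lemma 1]. These programs have $N$ variables in total.

**Remark 3** (Inexact inverses): Suppose that $\psi_i$ is replaced by a value in $[\psi_i,\psi_i+\delta]$. The output remains exact if every positive gap $a_{n+1}-x_n^*$ exceeds $N\delta$. Indeed, the proof of Lemma 2(b) is unchanged, and that of Lemma 2(a) holds with $y>x_i^*+i\delta$ in (7). No margin is needed at jobs with $x_n^*\ge a_{n+1}$. When $\psi_i$ has no closed form, each step can thus be carried out by bisection on $\theta_i'$ over $(0,y-a_i]$.

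### 4.1 Numerical Examples

We apply Theorem 1 to the first example of [1], in which $\theta_i(u)=1/u$, $\phi_i(x)=x^2$ and the arrival times are $0.2,\ 0.6,\ 0.9,\ 1.8,\ 2.1$. The sweep from $4$ to $1$ proceeds as follows.

| $i$ | $y$ | $p'$ | $y'$ | $a_i$ | reset |
|---|---|---|---|---|---|
| 4 | 2.100 | 4.200 | 1.612 | 1.8 | yes |
| 3 | 1.800 | 3.600 | 1.273 | 0.9 | no |
| 2 | 1.273 | 6.146 | 0.870 | 0.6 | no |
| 1 | 0.870 | 7.885 | 0.513 | 0.2 | no |

Hence $E(1,4)=3$. The sweep from $2$ to $1$ resets at both steps, with $y'=0.155$ and $y'=-0.313$, so $E(1,2)=0$. These six steps show that the busy periods are $\{C_1,C_2,C_3\}$ and $\{C_4,C_5\}$, as found in [1] with five convex programs.

For a single busy period of $1024$ jobs and $L=\infty$, the bound (11) is $16{,}384$ steps. Forward Algorithm I of [1] solves $1024$ programs with $524{,}800$ variables in total.

## 5 A Matching Lower Bound

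In this section, we show that both $N\log B$ and $NB/(L+1)$ are necessary. Only evaluations are counted, and all other computation is free. We first encode a labeled tree in the departure costs, and then bound the cost of searching the tree.

Fix $B\ge6$ and an integer $h\ge1$, and put

$$c=\lfloor B/2\rfloor,\qquad w=3^h,\qquad K=100Bw,\qquad A_r=K^{h-r+1}\quad(1\le r\le h).$$

Note that $\sum_{q>r}A_q\le2A_r/K$.

Trisect $[0,w]$ repeatedly to obtain a ternary tree. Its internal nodes are intervals at levels $1,\dots,h$, with the root at level $1$. The children of a node are numbered $0,1,2$ from left to right. *Leaf* $t$ is the interval $[t-1,t]$, for $t=1,\dots,w$.

A *labeling* assigns to each internal node $v$ a job index $i_v\in\{1,\dots,c\}$ and a child $\sigma_v\in\{0,1,2\}$. Following the children $\sigma_v$ from the root gives the *marked path* $v_1,\dots,v_h$, which leads to the *marked leaf* $t^*$.

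**Definition 5** A *probe* $(i,t)$ *examines* every ancestor $v$ of leaf $t$. For each of them it reports whether $i_v=i$. If so, it *hits* $v$ and also reports $\sigma_v$.

**Lemma 3** Every labeling defines continuously differentiable convex functions $F_1,\dots,F_c$ on $\mathbb R$ with the following properties.

1) $|F_i'|\le M$, where $M=8cK^h$.

2) Each $F_i$ is affine on $[t-\frac58,t-\frac38]$ for every leaf $t$. The sum $G(t)$ of their slopes there satisfies $G(t)\ge0$ if $t\ge t^*$, and $G(t)\le-K/2$ if $t<t^*$.

3) For every $i$ and $x$, both $F_i(x)$ and $F_i'(x)$ are determined by the answers to at most two probes, which depend only on $i$ and $x$.

Proof : For an internal node $v=[\alpha_v,\alpha_v+3d]$, let

$$g_v(x)=(x-\alpha_v-d)^++(x-\alpha_v-2d)^+ .$$

This convex function has slope $j$ on child $j$. Let $g_{v,j}$ be the affine function that agrees with it there. Suppose that the path to leaf $t$ passes through the node $v(r)$ at level $r$ and continues to its child $j_r$. Define the affine function

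$$\ell_{i,t}(x)=\sum_{r=1}^hA_r\Big[g_{v(r),j_r}(x)-c\,\sigma_{v(r)}\,\mathbf 1\{i=i_{v(r)}\}\,(x-\alpha_{v(r)})\Big]. \tag{12}$$

It is determined by the answer to the probe $(i,t)$. Each bracket has slope at most $4c$ in absolute value, and is at most $4cw$ in absolute value on $[0,w]$.

Call $[t-\frac34,t-\frac14]$ the *core* of leaf $t$. Let $t'\ne t$, and let $r$ be the level of the last common ancestor of these two leaves. In $\ell_{i,t}-\ell_{i,t'}$, the terms of levels less than $r$ cancel. On the core of $t$, level $r$ contributes at least $A_r/4$, because the core is at distance at least $1/4$ from the integer breakpoints of $g_{v(r)}$. On that core, therefore,

$$\ell_{i,t}-\ell_{i,t'}\ \ge\ \frac{A_r}4-8cw\cdot\frac{2A_r}K\ >\ 0. \tag{13}$$

Let $f_i=\max_t\ell_{i,t}$. By (13), $f_i=\ell_{i,t}$ on the core of $t$. If $t'<t$, the affine function $\ell_{i,t}-\ell_{i,t'}$ is negative on the core of $t'$ and positive on the core of $t$. It stays negative to the left of the former and positive to the right of the latter. Hence $f_i=\max(\ell_{i,t},\ell_{i,t+1})$ on $[t-\frac34,t+\frac34]$ for $1\le t<w$. Likewise, $f_i=\ell_{i,1}$ for $x\le\frac34$, and $f_i=\ell_{i,w}$ for $x\ge w-\frac34$. Now put

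$$F_i(x)=4\int_{-1/8}^{1/8}f_i(x+z)\,dz .$$

This function is convex and continuously differentiable, and 1) follows from the slope bound. Each window of integration lies in one of the intervals just listed, which proves 3).

Finally, $F_i=\ell_{i,t}$ on $[t-\frac58,t-\frac38]$. Summing the slopes in (12) over $i$ gives

$$G(t)=c\sum_{r=1}^hA_r\,(j_r-\sigma_{v(r)}).$$

Thus $G(t^*)=0$. For $t\ne t^*$, the first nonzero term of the sum, at level $r$ say, has the sign of $t-t^*$ and absolute value at least $A_r$. The later terms add up to at most $4A_r/K\le A_r/2$ in absolute value. Since $A_r\ge K$, this proves 2). ■

A *batch* is an instance with more than $c$ and at most $B$ jobs, of the following form. Jobs $C_1,\dots,C_c$ arrive at time $0$, and the others arrive at times in $\{\frac12,\frac32,\dots,w-\frac12\}$. All jobs have the service cost $\theta_i(u)=1/(256B^2u)$. The departure costs are

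$$\phi_i(x)=\frac{x^2}2+\begin{cases}F_1(x)-(c-1)Mx,& i=1,\\ F_i(x)+Mx,&2\le i\le c,\\ 0,& i>c.\end{cases} \tag{14}$$

Assumptions 1–2 hold, and an optimal solution exists. By Lemma 3, any evaluation can be answered with at most two probes.

**Lemma 4** In a batch, suppose that $a_n<a_{n+1}=t-\frac12$. Then $C_n$ ends a busy period if and only if $t\ge t^*$.

Proof : The hypothesis gives $c\le n<B$ and $a_i\le t-1$ for all $i\le n$. Consider the sweep from $n$ to $1$. For $i\ge2$ we have $\phi_i'(y)\ge y$, and for $p\ge\frac38$ we have $\psi_i(p)<1/(8B)$. By induction, each of the steps $n,\dots,2$ has $p'\ge\frac38$, lowers $y$ by less than $1/(8B)$, and does not reset. Hence the value $y_i$ with which step $i$ is entered lies in $[t-\frac58,t-\frac12]$ for all $i\ge1$.

At step $1$, the terms in $M$ cancel, leaving

$$p'=G(t)+\sum_{i=1}^ny_i .$$

If $t\ge t^*$, then $p'\ge\frac38$, so $y'\ge t-\frac58>a_1$ and there is no reset. If $t<t^*$, then $p'\le Bw-K/2<0$, so $\psi_1(p')=\infty$ and the sweep resets. Lemma 2 completes the proof. ■

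We now draw the labels at random. All of them are independent, with $i_v$ uniform on $\{1,\dots,c\}$ and $\sigma_v$ uniform on $\{1,2\}$. We use two kinds of arrival sequences.

**Type I** (any $L$). Take $h=\lfloor\log_3(B/2)\rfloor$. The batch has $c+w$ jobs, with $a_{c+t}=t-\frac12$ for $t=1,\dots,w$. By Lemma 4, its busy-period structure determines $t^*$.

**Type II** (for $2(L+1)\le B$). Take $h=\lfloor B/(2L+2)\rfloor$. The batch has $c+h(L+1)$ jobs. For $r=1,\dots,h$, let $n_r=c+(r-1)(L+1)$, and let $t_r$ be the last leaf below child $\sigma_{v_r}-1$ of $v_r$. Jobs $C_{n_r+1},\dots,C_{n_r+L+1}$ all arrive at time $t_r-\frac12$. Since every $\sigma_v\ge1$, we have $t_1<\dots<t_h<t^*$. By Lemma 4, no $C_{n_r}$ ends a busy period.

In Type II, the arrival times available before the announcement for $C_{n_r}$ depend only on $\sigma_{v_1},\dots,\sigma_{v_r}$. We call this announcement *deadline $r$*. In Type I, every deadline is the end of the run.

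For each $r$, define the *$r$th variant* of a batch by lowering $\sigma_{v_r}$ by one, keeping all other labels and all arrival times. The variant is again a batch. In Type I it has a different marked leaf. In Type II its marked leaf is at most $t_r$, so $C_{n_r}$ ends a busy period. In both types, a batch and its $r$th variant require different answers by deadline $r$.

**Lemma 5** Consider a randomized algorithm with look-ahead $L$. Suppose that it is correct with probability at least $2/3$ on each batch of a given type and on each variant. Then its expected number of evaluations on a random batch of that type is at least $ch/250$.

Proof : Answer each evaluation by at most two probes, and let $T$ be the number of probes. In Type II, we disclose $\sigma_{v_r}$ to the algorithm just after deadline $r-1$ (at the start, if $r=1$). This determines all the arrival times it may use before deadline $r$.

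Let $H_r$ be the event that $v_r$ is hit before deadline $r$. Let $Z_r$ be the number of probes, made before deadline $r$, that examine $v_r$ when no earlier probe has hit it.

*Each marked node must often be hit.* Run the algorithm on a batch and on its $r$th variant, with the same arrival times and random bits. If $H_r$ fails, the two runs agree up to and including deadline $r$, so at least one of them errs. Therefore

$$\Pr(H_r)\ge1-\tfrac13-\tfrac13=\tfrac13. \tag{15}$$

*A hit needs many probes.* Fix the random bits, all the $\sigma_v$, and all the $i_v$ except $i_{v_r}$. Until $v_r$ is hit, the run does not depend on $i_{v_r}$. So the probability that one of the first $\lfloor c/8\rfloor$ probes examining $v_r$ hits it is at most $1/8$. If $H_r$ occurs through a later probe, then $Z_r>c/8$. Markov's inequality gives $\Pr(H_r)\le\frac18+8\,\mathbb E[Z_r]/c$. With (15),

$$\mathbb E[Z_r]\ge\frac{5c}{192}. \tag{16}$$

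*A probe serves few marked nodes.* Condition on the random bits and on everything reported before a given probe $(i,t)$. Call a node *open* if it has not been hit and its $\sigma_v$ has not been disclosed. The information received consists of separate constraints on the labels of individual nodes, and at an open node it concerns only $i_v$. Hence the $\sigma_v$ of the open nodes are still independent and uniform on $\{1,2\}$.

List the open ancestors of leaf $t$ from the root down. The $j$th of them lies on the marked path with conditional probability at most $2^{-(j-1)}$, since the labels of the preceding $j-1$ must all point towards it. So the expected number of open marked nodes examined by the probe is at most $2$.

Apart from open nodes, the probe can count towards $Z_r$ only if $\sigma_{v_r}$ has been disclosed and deadline $r$ has not passed. This holds for at most one $r$. Summing over the probes gives

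$$\sum_{r=1}^h\mathbb E[Z_r]\le3\,\mathbb E[T]. \tag{17}$$

By (16) and (17), the expected number of evaluations is at least $\mathbb E[T]/2\ge5ch/1152\ge ch/250$. ■

**Theorem 3** There is an absolute constant $\gamma>0$ with the following property. Let $6\le B\le N$ and $L\in\{0,1,\dots,\infty\}$. Consider the instances of $\mathbf P$ with $N$ jobs whose busy periods have at most $B$ jobs. Suppose that a randomized algorithm with look-ahead $L$ accesses the costs only through evaluations, and finds the busy-period structure of each such instance with probability at least $2/3$. Then, on some such instance, its expected number of evaluations is at least

$$\gamma N\Big(\log_2B+\frac B{L+1}\Big). \tag{18}$$

Proof : Fix a type, and take $\lfloor N/B\rfloor\ge N/(2B)$ independent random batches of that type. Translate the $j$th batch in time by $jD$, shifting both its arrival times and the arguments of its functions $\phi_i$. Complete the instance to $N$ jobs by appending single jobs with fixed costs, translated by further multiples of $D$.

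There are finitely many batches and variants. We may therefore choose $D$ larger than every optimal departure time in any of them, or of a single job, solved alone. By Lemma 1, the concatenation of the separate optimal solutions is then optimal. So the busy periods are those of the separate pieces, and each has at most $B$ jobs. The same holds if one batch is replaced by a variant.

Apply Lemma 5 to each batch, treating the other batches as part of the algorithm's randomness. The expected total number of evaluations is at least $Nch/(500B)$. Some instance attains at least this average.

Type I has $h=\Omega(\log B)$, which gives $\Omega(N\log B)$ for every $L$. If $2(L+1)\le B$, Type II has $h\ge B/(4L+4)$, which gives $\Omega(NB/(L+1))$. If $2(L+1)>B$, then $B/(L+1)<2<\log_2B$, and the first bound suffices. The larger of the two terms in (18) is at least half their sum, which completes the proof. ■

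**Remark 4** Theorems 2 and 3 show that the worst-case number of evaluations is $\Theta(N\log B+NB/(L+1))$ for $6\le B\le N$, for both deterministic and randomized algorithms. A look-ahead of order $B/\log B$ is thus necessary and sufficient to attain the unrestricted complexity $\Theta(N\log B)$.

**Remark 5** In the hard instances, all jobs have the same known service cost, of the form $\beta/u$. The lower bound therefore does not depend on how the service costs are accessed.

## 6 Conclusions

For the single-stage hybrid system of [1], we have characterized the optimal busy periods by an explicit scalar recursion, with no convex program to solve. Given exact evaluations of the marginal departure costs and the inverse marginal service costs, the recursion yields the exact busy-period structure. Its cost is optimal up to a constant factor for every look-ahead and every bound $6\le B\le N$ on the size of a busy period.

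The lower bound concerns the full class of costs allowed by Assumptions 1–2, and its instances have very large slopes. Faster algorithms may exist for costs given by special formulas. It also remains to be seen whether a similar recursion exists for multi-stage systems.
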